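# Staged policies and the approximability of minimax relative regret in project scheduling

Claude

*Autonomous unpublished manuscript*

We ask how well one earliest-start policy, fixed before a project begins, can perform across all realizations of the activity durations. Let $\lambda\ge1$ measure how far precedence-unrelated activities can jointly overload the resources. We prove that every project with $n$ activities can be divided into consecutive conflict-free stages such that, for every duration vector, the makespan is $O(\lambda\log^5 n)$ times the critical-path length. A factor $O(\lambda\log^7 n)$ is attainable in polynomial time, and $\Omega(\lambda\log n)$ is sometimes unavoidable.

As a consequence, the best worst-case ratio to the hindsight optimum (one plus the minimax relative regret) can be approximated within $O(\log^7 n)$ when the durations range over nondegenerate intervals starting at zero, the number of resource types is fixed, and the normalized demands are positive and within a constant factor of each other. Some condition on the intervals is needed: if one activity may have a positive minimum duration, approximation within $n^{1/5-\varepsilon}$ is NP-hard, even on identical machines.

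**Keywords:** project scheduling, RCPSP, minimax regret, earliest-start policies, approximation.

## 1 Introduction

Resources are often committed to the activities of a project before the durations are known. An earliest-start policy (ES-policy) models such a commitment. It adds precedence constraints until no resource conflict can arise, and then starts every activity as early as possible [13].

Artigues, Leus and Talla Nobibon [2] proposed to select this policy by minimax regret, which requires no probabilities. They defined an absolute and a relative version of the problem. For the relative version they showed that the worst scenario need not be extreme, and they did not pursue it further. For the absolute version they found even the evaluation of a policy to be very demanding. They closed by suggesting that a policy be compared with the critical path of the original network instead.

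Behind this work lie two questions. How much must be lost by fixing the resource allocation in advance? And can a policy that loses little more be found efficiently? The difficulty is that added arcs interact. Each may look harmless, while together they put many originally parallel activities on one path.

This article makes three contributions:

1. For arbitrary precedence and resource constraints, we construct a policy whose worst ratio to the critical path, over all duration vectors, is optimal up to a polylogarithmic factor times the number of resource types. The policy simply runs a sequence of stages.
2. We deduce a polylogarithmic approximation of one plus the minimax relative regret, for wide duration intervals, a fixed number of resource types and comparable demands.
3. We show that a logarithmic loss in the first bound is necessary, and that general intervals make the second problem NP-hard to approximate within a polynomial factor.

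Section 2 reviews related work, and Section 3 gives the definitions and states the results. Two combinatorial tools are developed in Sections 4 and 5 and combined in Section 6. Section 7 treats the relative regret, and Section 8 concludes.

## 2 Static decisions under uncertainty

For linear combinatorial problems with interval costs, solving the midpoint scenario approximates the minimax absolute regret within a factor two [14]. Exact solution is $\Sigma_2^p$-complete for many NP-hard base problems [10]. The makespan of an ES-policy is not linear in the durations, so these results do not apply directly.

On identical machines, dynamic list scheduling stays within a factor two of the hindsight optimum [9]. Static assignments can lose a factor proportional to the number of machines, even without precedence constraints; see Alghouass et al. [1]. A useful guarantee should therefore refer to the best static policy for the given instance. For cumulative resources, logarithmic guarantees exist when durations are known in advance [3] or when an activity becomes available [5].

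Closest to our work is the study of added arcs in task graphs. Marchal et al. [16] add arcs to bound peak memory while keeping the critical path short for given durations. Salamon and Galpin [17] consider series-parallel extensions chosen without knowledge of the durations. They prove lower bounds by exhibiting antichains that become chains, as we also do. Their upper bound for level-by-level execution is the ratio of the largest to the smallest duration. Our Theorem 1 has no such dependence.

Several tools have precedents. The cost function of Section 4 is in the spirit of the partitions of Hong and Kung [12] and the clustering objective of Dasgupta [6]. Section 5 uses the min-hash identity [4] to find chains of large sets, a theme of Fox and Pham [8]. Section 7 uses very small and full resource demands as in [5], and a unique-path geometry as in Hesse [11].

## 3 Definitions and problem statement

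### 3.1 Project scheduling

A project has a set $V$ of $n\ge2$ activities; dummy activities are omitted. The precedence relation is a strict partial order $E$, written $\prec$. Chains and antichains refer to $E$ unless stated otherwise. An *ideal* is a set that contains all predecessors of its members. Logarithms are binary.

Each resource type $k\in R$ has an integer capacity $b_k\ge1$, of which activity $i$ needs $b_{ik}\in\{0,\dots,b_k\}$ units. An antichain is *forbidden* if it exceeds some capacity. We define the normalized demands and the *overload* by
$$d_i=\max_{k\in R}\frac{b_{ik}}{b_k},\qquad \lambda=\max\Big\{1,\ \max_{A\text{ antichain}}\sum_{i\in A}d_i\Big\}.$$
The case of $b$ identical machines has one resource type of capacity $b$ and unit demands.

### 3.2 Scheduling policies

A set $X$ of additional arcs is a *sufficient selection* if $E\cup X$ is acyclic and no antichain of its transitive closure is forbidden. Its makespan $s(X,\mathbf p)$ is the largest total duration of a path in $E\cup X$. The hindsight optimum $s^*(\mathbf p)$ is the minimum of $s(X,\mathbf p)$ over sufficient selections. It is at least the critical-path length $s(\emptyset,\mathbf p)$.

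A *staging* is an ordered partition of $V$ into *stages* such that no activity has a predecessor in a later stage and no stage contains a forbidden set. Letting each stage wait for the completion of the previous one gives a sufficient selection. The *spread* of a staging is the largest number of stages met by one antichain.

**Lemma 1.**

(a) *If $X$ comes from a staging of spread $\sigma$, then $s(X,\mathbf p)\le\sigma\, s(\emptyset,\mathbf p)$ for all $\mathbf p\ge0$.*

(b) *Every sufficient selection turns some antichain of size $\lceil\lambda/|R|\rceil$ into a chain.*

(c) *If $F$ is a non-forbidden antichain and $\mathbf p,\mathbf p'$ agree outside $F$, then $s^*(\mathbf p)\le2s^*(\mathbf p')+\max_{i\in F}p_i$.*

**Proof:** (a) Choose a longest chain in each stage. Their lengths add up to $s(X,\mathbf p)$. In the earliest-start schedule of $E$, the activities in progress always form an antichain, so at most $\sigma$ chosen activities are in progress at any time. Integrating over time gives the claim.

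(b) Assume $\lambda>1$, the other case being trivial. An antichain attaining $\lambda$ needs at least $\lambda b_k/|R|$ units of some type $k$. Partition it by height in the order that the selection induces on it. Each class needs at most $b_k$ units, so there are at least $\lambda/|R|$ heights.

(c) Execute the predecessors of $F$, then $F$ in parallel, and then the rest. In the first and last part, use the order given by an optimal selection for $\mathbf p'$. $\square$

### 3.3 Problem statement and results

The duration of activity $i$ ranges over an interval $P_i=[p_i^{\min},p_i^{\max}]$, and $\mathcal P=\prod_iP_i$. Put
$$\varphi(X)=\sup_{\mathbf p\in\mathcal P,\ \mathbf p\ne0}\frac{s(X,\mathbf p)}{s^*(\mathbf p)},\qquad \varphi^*=\min_{X\text{ sufficient}}\varphi(X).$$
Thus $\varphi^*-1$ is the minimax relative regret of [2]. All approximation factors below refer to $\varphi$.

**Theorem 1.** *Every project has a staging of spread $O(\lambda\log^5n)$. A staging of spread $O(\lambda\log^7n)$ can be computed in deterministic polynomial time. The implied constants are absolute.*

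By Lemma 1(a), these bounds hold for $s(X,\mathbf p)/s(\emptyset,\mathbf p)$ for all $\mathbf p$ at once. By Lemma 1(b), every ES-policy has ratio at least $\lambda/|R|$ for some 0–1 vector $\mathbf p$.

**Theorem 2.** *Suppose that all $d_i$ and $p_i^{\max}$ are positive, and let*
$$\kappa=\frac{\max_id_i}{\min_id_i},\qquad \gamma=\max\Big\{1,\frac{s^*(\mathbf p^{\min})}{\min_ip_i^{\max}}\Big\}.$$
*One can compute in polynomial time, without using the duration data, a sufficient selection $X$ with*
$$\varphi(X)\le O\big(\gamma\,|R|\,(\kappa+\log^7n)\big)\,\varphi^*.$$

We have $\gamma=1$ when all intervals start at zero, and more generally when each activity can last as long as the optimistic project duration. On identical machines, $\kappa=|R|=1$.

**Theorem 3.** *For every integer $k\ge1$ there are arbitrarily large projects with one resource type, $k\le\lambda\le k+1$ and all $P_i=[0,1]$, for which $\varphi^*=\Omega(\lambda\log n)$. In particular, all their stagings have spread $\Omega(\lambda\log n)$.*

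**Theorem 4.** *Let $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm always finds $X$ with $\varphi(X)\le n^{1/5-\varepsilon}\varphi^*$. This holds on identical machines, even if all intervals but one start at zero.*

### 3.4 Strands

We encode the demands by chains. Let
$$L=\lfloor\log n\rfloor+2,\qquad M=2nL,\qquad q_i=\max\{1,\lceil Md_i\rceil\}.$$
Replace each activity $i$ by $q_i$ mutually incomparable copies. By Dilworth's theorem [7], a poset whose largest antichain has size $w$ can be partitioned into $w$ chains, and bipartite matching finds such a partition. This yields
$$w\le M\lambda+n\le4\lambda nL$$
chains of activities, called *strands*, with activity $i$ on exactly $q_i$ of them.

Let $\omega(S)$ be the number of strands that meet $S\subseteq V$. An antichain $A\subseteq S$ satisfies $M\sum_{i\in A}d_i\le\omega(S)$. Hence *a set with $\omega(S)\le M$ contains no forbidden set.*

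## 4 Construction of an activity list

An *activity list* is a linear extension of $E$, with positions $1,\dots,n$. A *segment* is a set of activities in consecutive positions. We look for a list in which no ideal is thoroughly interleaved with its complement.

Let $c_j=(5/4)^j$, and let $h$ be the least integer with $c_h\ge w$. A *layout* consists of a list and partitions $\Pi_0,\dots,\Pi_h$ of $V$ into segments, called *blocks*, such that:

- $\Pi_j$ refines $\Pi_{j+1}$, and $\Pi_h=\{V\}$;
- every block $B\in\Pi_j$ with more than one activity has $\omega(B)\le c_j$.

Its *cost* is $\sum_j\sum_{B\in\Pi_j}\omega(B)$, a positive integer not exceeding $(h+1)nw$. Any list gives a layout if we use singletons below level $h$.

Put $D=128w(h+1)$, so that $D/n=O(\lambda\log^2n)$. An *obstruction* consists of an ideal $I$ and disjoint segments $T_1,\dots,T_r$ with
$$\sum_i\min\{\omega(T_i\cap I),\,\omega(T_i\setminus I)\}>D.$$

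**Lemma 2.** *From a layout and an obstruction, a cheaper layout can be computed in polynomial time.*

**Proof:** Write $V_0=I$, $V_1=V\setminus I$ and $\omega_x(S)=\omega(S\cap V_x)$. Let $\mu_i=\min_x\omega_x(T_i)$ and $\mu=\sum_i\mu_i$. We refine the partitions, move $I$ to the front, and estimate the saving.

*Refinement.* For each strand that meets both sides, place a mark in the list directly after its last activity in $I$. There are at most $w$ marks. If a strand meets a segment on both sides, its mark is interior to that segment.

For each $j=0,\dots,h$, select every $(\lfloor c_j/5\rfloor+1)$-th mark from the left, and cut $\Pi_0,\dots,\Pi_j$ there. This makes at most $5w/c_j$ cuts, each costing at most $\sum_{i\le j}c_i\le5c_j$. The total increase is at most $25w(h+1)$, and $\Pi_h$ now has at most six blocks. Every non-singleton $B\in\Pi_j$ satisfies
$$\omega_0(B)+\omega_1(B)\le\tfrac65c_j=\tfrac32c_{j-1}.\tag{1}$$
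In particular, each block of $\Pi_0$ lies on one side.

*Reordering.* List $V_0$ before $V_1$, keeping the order within each. This is an activity list because $I$ is an ideal.

For $B\in\Pi_j$ with $j\ge1$, its *children* are the blocks of $\Pi_{j-1}$ inside it. Call $(B,x)$ *slim* if $\omega_x(B)\le c_{j-1}$. At level $j-1$ of the new layout, use the single block $B\cap V_x$ if $(B,x)$ is slim. Otherwise use the sets $B'\cap V_x$ for the children $B'$. Discard empty sets, and use $\{V\}$ at level $h$.

The size conditions hold. The new partitions are nested, because the new level $j-1$ lies between the old levels $j-1$ and $j$ restricted to the two sides.

Restricting to the two sides costs at most $w$ per level. Each slim pair then saves $\sum_{B'}\omega_x(B')-\omega_x(B)\ge0$. Let $g(B)$ be the total saving at $B$ and its descendants, and let $g$ be the overall saving.

*The saving.* Define
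$$\nu_x(B)=\sum_i\min\{\mu_i,\omega_x(T_i\cap B)\}.$$
This set function is subadditive, and $\nu_x(V)=\mu$. A segment $T_i\subseteq B$ contributes equally for both values of $x$, and at most two other segments $T_i$ meet a block $B$. Therefore
$$\nu_x(B)\le\nu_{1-x}(B)+2\omega_x(B).\tag{2}$$
We show by induction on the level that
$$\nu_x(B)\le4\omega_x(B)+4g(B).\tag{3}$$
For a block on one side, this follows from (2). For a slim pair, it follows by summing (3) over the children. In the remaining case, (1) shows that $(B,1-x)$ is slim and that $\omega_{1-x}(B)<\omega_x(B)/2$. Then (2) and the slim case give (3).

Summing (3) over $\Pi_h$ gives $\mu\le24w+4g$. The net change in cost is thus at most $26w(h+1)+6w-\mu/4<0$. $\square$

Lemma 2 does not yet control the spread. An antichain could meet many segments in just one activity each, which the sums above hardly register. The next section provides a way to remove such activities.

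## 5 Chains of cores

Consider any poset of $N$ *items*, partitioned into $G$ *groups* with sizes between $m$ and $2m$, where $m\ge2$. A *core* is a subset of a group that holds at least $5/6$ of its items. A *chain of cores* is a sequence of cores from distinct groups in which all items of each core are below all items of the next. The *imbalance* of an ideal $J$ is
$$\operatorname{imb}(J)=\sum_{\text{groups }F}\min\{|F\cap J|,|F\setminus J|\}.$$

**Lemma 3.** *One can find in polynomial time a chain of $H\ge1$ cores and an ideal $J$ with $H\cdot\operatorname{imb}(J)=\Omega(mG/\log N)$.*

**Proof:** Write $x\Rightarrow y$ if $\{z:x\le z\le y\}$ contains a core. Cores have at least two items, so this implies $x<y$. Let the *level* $\ell(y)$ be the largest number of steps in a $\Rightarrow$-path ending at $y$. Levels are nondecreasing along the order.

Choose a core for each step of a longest $\Rightarrow$-path. Two of these cores share at most one item, whereas two cores of one group $F$ share at least $2|F|/3>1$ items. They therefore form a chain of cores. If there is no step, take one whole group. In either case we have a chain of $H$ cores and at most $2H$ levels.

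Let $U(x)$ and $W(x)$ be the sets of items on the level of $x$ that are $\ge x$ and $\le x$, respectively. Put
$$\delta_U(x,y)=\frac{|U(x)\triangle U(y)|}{|U(x)\cup U(y)|},$$
and define $\delta_W$ likewise.

Take a uniformly random permutation of the items, and label $x$ by the first member of $U(x)$ and the first member of $W(x)$. The respective components of the labels of $x$ and $y$ differ with probabilities $\delta_U(x,y)$ and $\delta_W(x,y)$. Items with a common label lie between two items of the same level, so they contain no core. Each item of a group $F$ thus differs in label from more than $|F|/6$ items of $F$. Taking expectations,
$$\sum_{x,y\in F}\big(\delta_U(x,y)+\delta_W(x,y)\big)\ge|F|^2/6.\tag{4}$$

We now list $O(H\log N)$ ideals, most of them random. For each level $t$, take $J_t=\{x:\ell(x)<t\}$. For each $t$ and each $q=2^{-1},\dots,2^{-\lceil\log N\rceil-1}$, sample a set $Z$ of items independently with probability $q$, and take the two ideals
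$$J_t\cup\{x:\ell(x)=t,\ U(x)\cap Z\ne\emptyset\},\qquad J_t\cup\{x:\ell(x)=t,\ W(x)\cap Z=\emptyset\}.$$

Items on different levels are separated by some $J_t$. For $x,y$ on one level, let $u=|U(x)\cup U(y)|$ and choose $q$ with $1/4<qu\le1/2$. The first random ideal separates them if $Z$ has exactly one item in this union and that item is in the symmetric difference. This event has probability
$$\delta_U(x,y)\,uq(1-q)^{u-1}\ge\delta_U(x,y)/8.$$
The same holds for $W$. By (4), the listed ideals separate in expectation at least $Gm^2/48$ ordered within-group pairs, counted with multiplicity.

One of the listed ideals therefore separates $\Omega(Gm^2/(H\log N))$ such pairs in expectation. Separation probabilities remain explicit when part of $Z$ is fixed, so the method of conditional expectations finds an outcome $J$ that is at least as good. Finally, $J$ separates at most $4m\operatorname{imb}(J)$ ordered within-group pairs. $\square$

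**Lemma 4.** *Given $\beta\ge m$ and $0<\eta\le1/2$, one can find in polynomial time either an ideal of imbalance above $\beta$, or $O\big((\beta/m)\log N\log(1/\eta)\big)$ chains of cores that use no group twice and leave at most $\eta G$ groups unused.*

**Proof:** Apply Lemma 3 repeatedly to the unused groups. If its ideal has imbalance above $\beta$, return the downward closure in the full poset, whose imbalance is no smaller. Otherwise the chain uses a fraction $\Omega(m/(\beta\log N))$ of the unused groups. $\square$

In both applications below, the items are nonempty chains of activities, with repetitions allowed. We put $x<y$ if the last activity of $x$ strictly precedes the first activity of $y$.

For an ideal $J$ of items, let $I(J)$ be the ideal of activities generated by their first activities. The following is immediate from the definition:

$(\ast)$ Every item in $J$ meets $I(J)$. The last activity of an item outside $J$ is either outside $I(J)$ or maximal in $I(J)$.

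## 6 Construction of the stages

Algorithm 1 outlines the proof of Theorem 1. Each return to Step 2 lowers the cost of the layout, so there are polynomially many returns.

**Algorithm 1** staging a project

```
1: Compute the strands and an initial layout.
2: Form packets (Section 6.1) and test the links (Section 6.2).
3: If Step 2 finds an obstruction, apply Lemma 2 and return to Step 2.
4: Round the packet windows to stages (Section 6.3).
```

### 6.1 Packets

We partition $V$ into *packets*, each contained in a segment called its *window*.

Every activity with $q_i>n$ is *large* and forms its own packet and window. An antichain contains at most $w/n$ large activities, so that many chains cover them. The other activities are handled in rounds.

In each round, scan the remaining activities in list order and close a *batch* as soon as it meets at least $n$ strands. Such a *full* batch meets fewer than $2n$ strands. An unfinished last batch becomes a *light* packet. The window of a batch is the smallest segment containing it.

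For each full batch, form a group with one item for each strand that meets it, namely the intersection of the strand with the batch. If there are full batches, apply Lemma 4 with $m=n$, $\beta=D+w$ and $\eta=1/12$.

Suppose that it returns an ideal $J$. Each strand contains at most one maximal activity of $I(J)$. By $(\ast)$, the ideal $I(J)$ and the batch windows then form an obstruction.

Otherwise, the union of the items of each returned core becomes a packet, with the window of its batch. All activities not yet in a packet pass to the next round.

We claim that the number $G$ of full batches at least halves in each round.

- An unused batch meets at most two new batches, because without its last activity it meets fewer than $n$ strands. This accounts for at most $G/6$ new full batches.
- The remainder of a used batch lies only on strands outside its core, and so meets fewer than $n/3$ strands. Any other new full batch therefore meets at least four old batches and spans at least three boundaries between them. There are at most $G/3$ of these.

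Hence $L$ rounds suffice. Call the packets that are not light *heavy*. Unless an obstruction is found, we obtain the following properties.

**(P1)** Heavy packets meet at least $n/2$ strands. Packets formed in rounds meet fewer than $2n$ strands.

**(P2)** Each position lies in at most one window per round, and in at most $L+1$ windows altogether.

**(P3)** The packets form $K=O(\lambda\log^4n)$ sequences, in each of which every packet entirely precedes the next. Each light packet is a sequence on its own.

Indeed, $K\le w/n+L+O\big(L\,(D/n)\log n\big)$. By (P3), an antichain meets at most $K$ packets. Likewise, an ideal *splits* at most $K$ packets, meaning that it contains some but not all of their activities.

### 6.2 Links

Choose a representative activity in each heavy packet. Give the packet two *markers*, at the first and last position of its window. Sort all markers by position, breaking ties arbitrarily.

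A *link* is a pair of consecutive markers. Each packet takes part in at most four links. An ideal *separates* a link if it contains the representative belonging to one marker but not the representative belonging to the other.

**Lemma 5.** *An ideal that separates more than*
$$K_0=4K+(4L+5)\,\frac{2D}{n}=O(\lambda\log^4n)$$
*links yields an obstruction in polynomial time.*

**Proof:** Discard the at most $4K$ links that involve a split packet. For each remaining separated link, take the smallest segment containing both windows. By (P1), it meets at least $n/2$ strands inside the ideal and at least $n/2$ outside.

A position in this segment lies in one of the two windows or strictly between the two markers. By (P2), it therefore lies in at most $4(L+1)+1$ such segments. Greedy colouring divides the segments into $4L+5$ families of disjoint segments. One family has more than $2D/n$ members and is an obstruction. $\square$

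For the algorithm we also need a bound that can be certified. Turn each link into a group of two singleton items, copies of its representatives. Apply Lemma 4 with $m=2$, $\beta=K_0+4K$ and $\eta=1/(2n)$.

Suppose that it returns an ideal $J$. At most $K$ representatives are maximal in $I(J)$, and they occur in at most $4K$ links. By $(\ast)$, $I(J)$ separates more than $K_0$ links, and Lemma 5 gives an obstruction.

Otherwise all links are used, because there are fewer than $2n$ of them. A core is here a whole group, so an ideal separates at most one link in each returned chain. This proves:

**(P4)** Every ideal separates at most $K_1=O(\lambda\log^6n)$ links.

A layout of minimum cost has no obstruction, by Lemma 2. For that layout the packet construction succeeds, and Lemma 5 gives (P4) with $K_1=K_0$.

### 6.3 Stages

For an activity $i$, let $l(i)$ be the latest window start among the packets of $i$ and its predecessors. Let $r(i)$ be the earliest window end among the packets of $i$ and its successors.

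The *range* $[l(i),r(i)]$ contains the position of $i$ and lies within the window of its packet. Both endpoints are nondecreasing along $\prec$.

Let $t(i)$ be the unique integer in this range that is divisible by the highest power of two. If $i\prec j$ and $t(i)>t(j)$, both integers would lie in both ranges, contradicting uniqueness. So $t$ is nondecreasing along $\prec$.

Order the classes $\{i:t(i)=\tau\}$ by $\tau$. Divide each class into at most three consecutive stages: its activities in positions before $\tau$, at $\tau$, and after $\tau$.

A large activity has $t(i)$ equal to its position, so it is alone in its stage. Any other stage lies within at most $L$ packets formed in rounds, because all their windows contain $\tau$. It therefore meets at most $2nL=M$ strands. We have obtained a staging.

**Lemma 6.** *This staging has spread at most $3L(6K+K_1)$.*

**Proof:** Let $A$ be an antichain and $I$ the ideal it generates. Take a largest family $a_1,\dots,a_s\in A$ with pairwise disjoint ranges. Choose $f_j\preceq a_j\preceq g_j$ such that the packets of $f_j$ and $g_j$ determine $l(a_j)$ and $r(a_j)$. The packets of the $f_j$ are distinct, and so are those of the $g_j$.

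Call a packet exceptional if it is light, meets $A$, or is split by $I$. There are at most $3K$ such packets. Thus, for all but $6K$ indices $j$, neither of the two packets is exceptional.

For such an index, the packet of $f_j$ lies inside $I$. Also $g_j\succ a_j$, so the packet of $g_j$ lies outside $I$. Between their markers at $l(a_j)$ and $r(a_j)$ there is consequently a separated link. Disjoint ranges give different links, and (P4) yields $s\le6K+K_1$.

The ranges of $A$ are intervals, so some $s$ positions meet them all. Suppose that the range of $a$ contains the position $z$, and that $2^v$ is the highest power of two dividing $t(a)$. This range contains no multiple of $2^{v+1}$. Hence $t(a)$ is the midpoint of the two consecutive multiples of $2^{v+1}$ around $z$.

There are fewer than $L$ choices for $v$. So $t$ takes at most $sL$ values on $A$, and each value accounts for at most three stages. $\square$

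Inserting the two bounds on $K_1$ proves both parts of Theorem 1.

## 7 Relative minimax-regret optimization

### 7.1 Approximation

**Proof of Theorem 2:** Let $\delta=\max_id_i$ and $\theta=\min_ip_i^{\max}$. By Lemma 1(b), any sufficient selection turns an antichain $F$ of size
$$\min\{\lceil\lambda/|R|\rceil,\lfloor1/\delta\rfloor\}$$
into a chain. This antichain is not forbidden.

Give its activities duration $\max\{p_i^{\min},\theta\}\le\gamma\theta$, and all other activities their minimum duration. The selection has makespan at least $|F|\theta$, while $s^*(\mathbf p)\le3\gamma\theta$ by Lemma 1(c). Hence
$$\varphi^*\ge\frac1{3\gamma}\min\Big\{\frac\lambda{|R|},\frac1{2\delta}\Big\}.\tag{5}$$

Theorem 1 gives a policy with $\varphi=O(\lambda\log^7n)$. Moreover, a feasible schedule never has more than $|R|\kappa/\delta$ activities in progress, since their normalized demands sum to at most $|R|$. Executing the activities one at a time therefore gives $\varphi\le|R|\kappa/\delta$. Choose the policy with the smaller bound and compare with (5). $\square$

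### 7.2 A logarithmic loss is necessary

**Proof of Theorem 3:** Choose $h\ge1$ with $2^h\ge k(h+1)$. The project consists of $k$ unrelated copies of the following network.

A chain of $3^{2h}-1$ *barriers* defines $3^{2h}$ gaps, including those before and after it. Identify the gaps, in order, with the leaves of a complete ternary tree of depth $2h$. Each node of the tree has one *small* activity. It follows the barrier before the node's first leaf and precedes the barrier after its last leaf, where these exist. The small activities on a downward path thus form an antichain.

Small activities need one resource unit, and the capacity equals their total number. Barriers need the full capacity. Then $k\le\lambda\le k+1$ and $\log n=\Theta(h)$.

A sufficient selection makes each barrier comparable with every activity. Define the *slot* of a small activity as the number of barriers before it. Activities in different slots are comparable. The slot also determines the activity's gap in its own copy, which is a leaf of its node's subtree.

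In each copy, keep the root. Recursively, for each kept inner node, keep two children whose subtrees do not contain its gap. The kept nodes of a copy have distinct gaps, and hence distinct slots. They include $2^h$ disjoint downward paths from depth $h$ to depth $2h$.

Choose one such path in each copy in turn, avoiding the slots already used. This is possible because fewer than $k(h+1)\le2^h$ slots are in use, and each excludes at most one path.

The chosen $k(h+1)$ activities form a non-forbidden antichain that the selection turns into a chain. Give them duration one and all others duration zero. By Lemma 1(c), $\varphi^*\ge k(h+1)$. The statement about stagings follows from Lemma 1(a). $\square$

### 7.3 General intervals

We use two known results on a graph $G$ with $N$ vertices.

- For every $\delta>0$, approximating the chromatic number $\chi(G)$ within $N^{1-\delta}$ is NP-hard [18].
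- The fractional chromatic number satisfies $\chi_f(G)\ge\chi(G)/(1+\ln N)$ [15].

Let $G^t$ be the graph on $t$-tuples of vertices in which two tuples are adjacent if they are adjacent in some coordinate. Then $\chi(G^t)\ge\chi_f(G)^t$. To see this, take vertex weights of total $\chi_f(G)$ with weight at most one on each independent set. Independent sets of $G^t$ have independent projections, so they have product weight at most one.

**Proof of Theorem 4:** Fix an integer $k>1/\varepsilon$ and let $t=2k+9$. Given $G$ with $N$ large and an integer $1\le c\le N$, we will distinguish
$$\chi(G)\le c\qquad\text{from}\qquad\chi(G)>cN^{1-1/t}.$$
Doing so for all $c$ approximates $\chi(G)$ within $N^{1-1/t}$, which suffices.

*Sites and lines.* Put $r=N^k$, $h=tN$, $\ell=rh$ and $\Gamma=\mathbb Z_{2\ell h}\times\mathbb Z_{2\ell h^2}$. A *site* is a pair $(g,z)$ with $g\in\Gamma$ and layer $z\in\{1,\dots,\ell\}$.

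A step in direction $j\in\{0,\dots,h\}$ leads from $(g,z)$ to $(g+(j,j^2),z+1)$. A *line* consists of the $\ell$ sites visited from a site in layer 1 by steps in one direction $j\ge1$. There are $h|\Gamma|$ lines.

A line is the only walk between any two of its sites. Indeed, suppose that steps $j_1,\dots,j_u$ have the same effect as $u$ steps in direction $j$. The moduli are large enough that $\sum_i j_i=uj$ and $\sum_i j_i^2=uj^2$ hold over the integers. Therefore $\sum_i(j_i-j)^2=0$.

*The project.* Identify the directions $1,\dots,h$ with the pairs $(s,v)$, where $s\in\{1,\dots,t\}$ and $v$ is a vertex of $G$. Each site $\sigma$ has activities $A(\sigma,j)$ and $B(\sigma,j)$ for $j\ge1$, and an activity $C(\sigma,x)$ for each vertex $x$ of $G^t$. The precedence relation is generated by:

1. $A(\sigma,j)\prec B(\sigma,j')$ for $j\ne j'$.
2. $A(\sigma,(s,x_s))\prec C(\sigma,x)$ for all $s$, and $C(\sigma,x)\prec B(\sigma,(s,v))$ whenever $v$ is adjacent to $x_s$.
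3. $B(\sigma,j)\prec A(\sigma',j)$ and $B(\sigma,j)\prec B(\sigma',j)$, where $\sigma'$ follows $\sigma$ in direction $j$.
4. $C(\sigma,x)\prec C(\sigma',y)$ for all $x,y$, where $\sigma'$ follows $\sigma$ in direction $0$.

Add one isolated activity of fixed duration 1. The total number of activities is $n=O(N^{5k+15})$. The $A$-activities have interval $[0,1]$, and the $B$- and $C$-activities have interval $[0,1/n]$. The number of machines is
$$b=1+|\Gamma|(h+c^t)\le12r^2h^6c^t<c^tN^{t-2}.$$

A precedence path from $A(\sigma,j)$ cannot leave $\sigma$ in direction $j$, because $G$ has no loops. By uniqueness of walks, the activities $A(\sigma,j)$ along a line of direction $j$ form an antichain.

*If $\chi(G)\le c$, then $\varphi^*\le2$.* Colour $G^t$ coordinatewise with $c^t$ colours. Let $X$ order the $C$-activities of each colour at each site linearly. The resulting network is acyclic.

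By rule 4, $c^t|\Gamma|$ chains now cover all $C$-activities. Following $A(\sigma,j)$ by $B(\sigma,j+1)$ and then by $A(\sigma',j+1)$, with indices taken cyclically, covers the $A$- and $B$-activities by $h|\Gamma|$ chains. So $b$ chains cover the project, and $X$ is sufficient.

Consider a path from $A(\sigma,(s,x_s))$ to a $B$-activity whose interior consists of $C$-activities, beginning with $C(\sigma,x)$ and ending with $C(\sigma',y)$. If $\sigma'\ne\sigma$, rules 2 and 4 show that its endpoints are comparable in $E$. If $\sigma'=\sigma$, then $x$ and $y$ have the same colour. The last activity is then not $B(\sigma,(s,x_s))$, and rule 1 applies.

Consequently, the $A$-activities on any path of $E\cup X$ form a chain of $E$. The $B$- and $C$-activities together last at most 1, and $s^*(\mathbf p)\ge1$. Thus
$$s(X,\mathbf p)\le s(\emptyset,\mathbf p)+1\le2s^*(\mathbf p).$$

*Every good selection certifies a colouring.* Let $X$ be any sufficient selection. Call a site *clean* if no two of its $C$-activities with adjacent tuples are comparable under $E\cup X$. This can be tested in polynomial time.

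Suppose that no site is clean. At each site $\sigma$, some $C(\sigma,x)$ then precedes some $C(\sigma,y)$, with $x_s$ adjacent to $y_s$ for some $s$. By rule 2, $A(\sigma,j)$ now precedes $B(\sigma,j)$ for $j=(s,x_s)$. Charge $\sigma$ to its line of direction $j$.

Some line receives at least $\ell/h=r$ charges. By rule 3, the corresponding $A$-activities have become a chain. Give $r\le b$ of them duration 1, and all other activities their minimum duration. Lemma 1(c) gives $\varphi(X)\ge r/3$.

If some site is clean, a partition of the extended order into at most $b$ chains properly colours $G^t$. This is impossible when $\chi(G)>cN^{1-1/t}$, since then $\chi_f(G)\ge cN^{1-2/t}$ and so $\chi(G^t)\ge c^tN^{t-2}>b$.

*Conclusion.* For large $N$ we have $n^{1/5-\varepsilon}<r/6$. When $\chi(G)\le c$, the supposed algorithm therefore returns $X$ with $\varphi(X)<r/3$, and this selection has a clean site. In the other case no sufficient selection has one. Testing for a clean site distinguishes the two cases. $\square$

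These instances have $\gamma=n$. Hence the factor $\gamma$ in Theorem 2 cannot be replaced by $\gamma^{1/5-\varepsilon}$ unless $\mathrm P=\mathrm{NP}$.

## 8 Summary and conclusions

For a fixed number of resource types, the overload $\lambda$ determines the best worst-case ratio of an ES-policy to the critical path over all duration vectors, up to a polylogarithmic factor. A sequence of stages attains this bound and can be computed without duration estimates. With wide intervals and comparable demands, the better of this policy and serial execution is also within a polylogarithmic factor of the best ratio to the hindsight optimum. With general intervals, no such guarantee is possible in polynomial time unless $\mathrm P=\mathrm{NP}$.

The results are asymptotic and the constants are large, so we make no claim about practical performance. Nor do we obtain an approximation of the absolute regret. It remains to locate the best spread between $\lambda\log n$ and $\lambda\log^5n$, and to decide whether the dependence on $\kappa$ in Theorem 2 can be removed.
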